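# OPTIMALITY CONDITIONS FOR D.C. VECTOR OPTIMIZATION: VECTORIAL SUBGRADIENTS CAN DISAPPEAR IN ANY PRESCRIBED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Gadhi and Metrane for D.C. vector optimization is a statement about the vectorial subgradients of the subtracted mapping, and it says nothing where there are none. We show that their existence can depend on the exact number of variables. For every $n\ge1$ we construct a Banach space, ordered by a closed normal cone with nonempty interior, such that all convex mappings of at most $n$ variables into it are subdifferentiable at their points of continuity, while some Lipschitz convex mapping of $n+1$ variables is nowhere subdifferentiable. Another such cone separates finite-dimensional from infinite-dimensional domains. For $n=1$ we also give an explicit cone in $\ell_\infty$ for which subdifferentiability fails at a point even after a small perturbation.

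*2020 Mathematics Subject Classification:* Primary 90C29; Secondary 46A40, 46A55, 49J52.

*Key words:* Cone-convex mapping, D.C. mapping, vectorial subdifferential, optimality condition, compact convex set, invariance of domain.

## 1. Introduction

The existence of subgradients of convex mappings has been studied under many assumptions on the ordering cone. Valadier [10] treated order complete vector lattices. Zowe [11] and Borwein [3] allowed more general range spaces under hypotheses on the domain. Fel'dman [5] showed that chain completeness of the range is enough (see also Borwein [4]), and Németh [7] studied the range spaces through directional minorants and directional derivatives. For lattices, countable interpolation can replace order completeness in extension theorems on separable domains [1]. None of these results distinguishes one finite dimension from another.

Our starting point is the problem

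$$(P)\qquad\begin{cases}Y^+\text{-Minimize } f(x)-g(x)\\ \text{subject to: } h(x)-k(x)\notin-\operatorname{int}Z^+,\end{cases}$$

where $f,g,h,k$ are cone-convex mappings on a Banach space $X$. Gadhi and Metrane [6] give a necessary optimality condition, which provides multipliers for each $T$ in the vectorial subdifferential $\partial^vg(\bar x)$. Their sufficient condition requires some $T\in\partial^vk(\bar x)$. According to [6, Remark 2.2], these sets are nonempty at points of continuity. It is well known that this needs an assumption on the cone, since it fails for $g(t)=|t-\cdot|\in C[0,1]$. That example has one variable, so one may hope that a cone which passes the test on the line, or at least in some fixed dimension, passes it in all finite dimensions.

We prove that there is no such test. For each $N\in\{2,3,\dots,\infty\}$, Theorem 4.3 gives a closed normal cone with nonempty interior for which the assertion of [6, Remark 2.2] holds exactly when $\dim X<N$. When $\dim X\ge N$, some Lipschitz convex mapping has no subgradient at any point, and the necessary condition of [6] then accepts every point. To our knowledge, no cone separating two finite dimensions was known before.

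The range space is built by a standard saturation procedure, which adjoins a subgradient to every convex mapping of fewer than $N$ variables. The main task is to show that no subgradient of a certain mapping of $N$ variables appears on the way, not even as a limit. We deduce this from a rigidity property of the Euclidean ball.

Section 2 fixes the notation, and Section 3 proves the rigidity theorem. Section 4 contains the main result and its consequences for $(P)$. Section 5 gives an explicit example for $N=2$ in which approximate subgradients fail to exist as well.

## 2. Preliminaries

All spaces are real. The Banach spaces $Y$ and $Z$ are ordered by pointed closed convex cones $Y^+$ and $Z^+$ with nonempty interior. The cone $Y^+$ is *normal* if there is a constant $c$ such that $0\le y_1\le y_2$ implies $\|y_1\|\le c\|y_2\|$. Convexity of a mapping always refers to the order of its range. Hilbert norms are written $|\cdot|$, and $\mathfrak c$ is the cardinality of the continuum.

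**Definition 2.1** [10]. *For a convex mapping $g:X\to Y\cup\{+\infty\}$ that is finite at $\bar x$, set*

$$\partial^vg(\bar x)=\{T\in L(X,Y): Td\le g(\bar x+d)-g(\bar x)\ \text{ for all } d\in X\}.$$

**Remark 2.1.** The difference quotients of a convex mapping are monotone, so it suffices to check this inequality for $d$ near $0$.

**Definition 2.2.** *The space $Y$ has property $S(X)$ if $\partial^vg(\bar x)\ne\emptyset$ whenever $g:X\to Y\cup\{+\infty\}$ is convex, finite near $\bar x$ and continuous at $\bar x$.*

Let $f$ be finite near $\bar x$ and continuous there. The necessary condition of [6, Theorem 3.5] requires, for every $T\in\partial^vg(\bar x)$, positive functionals $y^*\neq0$, $z_1^*$, $z_2^*$ with $\langle z_2^*,h(\bar x)-k(\bar x)\rangle=0$ and

$$y^*\circ T\in\partial(y^*\circ f)(\bar x)+\partial(z_1^*\circ k)(\bar x)-\partial(z_2^*\circ h)(\bar x).\tag{2.1}$$

Its unconstrained form is

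$$\text{for every } T\in\partial^vg(\bar x)\text{ there is a positive } y^*\ne0\text{ with } y^*\circ T\in\partial(y^*\circ f)(\bar x).\tag{2.2}$$

Our compact convex sets are nonempty subsets of products $\mathbb R^I$. For such a set $K$, let $A(K)$ be the space of continuous affine functions on $K$, with the supremum norm and the pointwise order. Its cone is closed and normal, and the constant function $e=1$ is an interior point. If $g:X\to A(K)$ is $1$-Lipschitz and $T\in\partial^vg(x)$, then $\pm Td\le\|d\|e$, so $\|T\|\le1$.

We use two classical facts.

**Proposition 2.1** [2, Corollary I.1.5]. *The linear span of $e$ and the coordinate functions is dense in $A(K)$.*

**Proposition 2.2** (Brouwer's invariance of domain; see [9]). *A continuous injection of $\mathbb R^m$ into $\mathbb R^m$ has open image.*

## 3. Towers of compact convex sets

Adjoining a subgradient to $A(K)$ will amount to the following operation on $K$.

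**Definition 3.1.** *An extension of $K$ of rank $m\ge1$ is a compact convex set $K'\subset K\times\mathbb R^m$ whose sections $Q(p)=\{v:(p,v)\in K'\}$ are nonempty and satisfy*

$$Q(\lambda p_1+(1-\lambda)p_2)=\lambda Q(p_1)+(1-\lambda)Q(p_2)\qquad(p_1,p_2\in K,\ 0<\lambda<1).\tag{3.1}$$

*A tower is a family of compact convex sets $K_\alpha\subset K_0\times\prod_{\beta<\alpha}\mathbb R^{m_\beta}$, indexed by the ordinals $\alpha\le\tau$, such that:*

- *$K_{\alpha+1}$ is an extension of $K_\alpha$ of finite rank $m_\alpha$, with sections $Q_\alpha$;*
- *for a limit ordinal $\gamma$, the set $K_\gamma$ consists of the points whose truncations lie in $K_\alpha$ for all $\alpha<\gamma$.*

Let $\pi_\alpha:K_\tau\to K_\alpha$ be the truncation. For $y\in A(K_\tau)$ and $p\in K_\alpha$, put

$$M_\alpha y(p)=\max\{y(q): q\in K_\tau,\ \pi_\alpha q=p\}.$$

The first assertion below shows that this is well defined.

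**Lemma 3.1.** *In every tower the following hold.*

*i) Each $\pi_\alpha$ has an affine right inverse, not necessarily continuous.*

*ii) $M_\alpha y$ is affine, and $|M_\alpha y-M_\alpha y'|\le\|y-y'\|$.*

*iii) For $\alpha<\tau$, $M_\alpha y(p)=\max_{v\in Q_\alpha(p)}M_{\alpha+1}y(p,v)$.*

*iv) For a limit ordinal $\gamma\le\tau$, $M_\gamma y(\pi_\gamma q)=\inf_{\alpha<\gamma}M_\alpha y(\pi_\alpha q)$.*

**Proof.** i) Every nonempty compact subset of $\mathbb R^m$ has a greatest element in the lexicographic order. This order is compatible with addition and with multiplication by positive scalars. By (3.1), the greatest element of $Q_\beta(p)$ is therefore affine in $p$. Append these elements recursively for $\alpha\le\beta<\tau$.

ii) The estimate is immediate, and $M_\alpha y$ is concave because $K_\tau$ is convex. Suppose that $\pi_\alpha q=\lambda p_1+(1-\lambda)p_2$. Using (3.1), split the remaining coordinates of $q$ one after another, by transfinite recursion. This gives $q_1,q_2\in K_\tau$ with $\pi_\alpha q_i=p_i$ and $q=\lambda q_1+(1-\lambda)q_2$. Hence $M_\alpha y$ is also convex.

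iii) This follows from the definition.

iv) Let $c$ be the infimum. The compact sets $\{q':\pi_\alpha q'=\pi_\alpha q,\ y(q')\ge c\}$, for $\alpha<\gamma$, are nonempty and decreasing. They have a common point, so $M_\gamma y(\pi_\gamma q)\ge c$. The reverse inequality is clear. $\square$

From now on, $H$ is a Hilbert space with closed unit ball $B$ and unit sphere $\Sigma$. The dimension enters through the next lemma.

**Lemma 3.2.** *Let $m<\dim H$, and let $D_b$, $b\in B$, be nonempty compact subsets of $\mathbb R^m$. Suppose that $s:\Sigma\to[0,\infty)$ and $w:\Sigma\to\mathbb R^m$ are continuous and*

$$s(d)\,(1-\langle b,d\rangle)=\max_{v\in D_b}\langle w(d),v\rangle\qquad(b\in B,\ d\in\Sigma).\tag{3.2}$$

*Then $s=0$.*

**Proof.** Suppose that the open set $O=\{s>0\}$ is nonempty. Taking $b=0$ shows that $w$ does not vanish on $O$.

Let $d,d'\in O$ satisfy $w(d')=cw(d)$ with $c>0$. Then

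$$s(d')(1-\langle b,d'\rangle)=c\,s(d)(1-\langle b,d\rangle)\qquad(b\in B),$$

and $b=d$ gives $d'=d$. Thus $w/|w|$ is a continuous injection of $O$ into the unit sphere of $\mathbb R^m$.

Since $\dim H\ge m+1$, the set $O$ contains a homeomorphic copy of $\mathbb R^m$. The unit sphere has empty interior in $\mathbb R^m$, so this contradicts Proposition 2.2. $\square$

**Theorem 3.3.** *Consider a tower with $m_\alpha<\dim H$ for all $\alpha<\tau$. Let $T\in L(H,A(K_\tau))$ have norm at most $1$, and let $\sigma:B\to K_\tau$ be an affine mapping such that*

$$(Td)(\sigma b)=\langle b,d\rangle\qquad(b\in B,\ d\in H).\tag{3.3}$$

*Then $\pi_0\circ\sigma$ is not constant.*

**Proof.** Assume that $\pi_0\circ\sigma$ is constant. For $b\in B$ and $d\in\Sigma$, set

$$\psi_\alpha(b,d)=M_\alpha(Td)(\pi_\alpha\sigma b).$$

By Lemma 3.1 ii), this function is affine in $b$ and continuous in $d$. Moreover,

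$$\langle b,d\rangle\le\psi_\alpha(b,d)\le1.\tag{3.4}$$

We prove by induction that $\psi_\alpha\equiv1$ for all $\alpha\le\tau$. This will be a contradiction, because $\psi_\tau(b,d)=\langle b,d\rangle$.

The function $\psi_0$ does not depend on $b$, so (3.4) with $b=d$ gives $\psi_0\equiv1$. Limit steps follow from Lemma 3.1 iv). Suppose now that $\psi_\alpha\equiv1$, where $\alpha<\tau$. We compute $\psi_\alpha-\psi_{\alpha+1}$ in two ways.

First, fix $d\in\Sigma$. The function $1-\psi_{\alpha+1}(\cdot,d)$ is bounded, affine and nonnegative on $B$. It therefore has the form $s(d)-\langle a,\cdot\rangle$ with $|a|\le s(d)$. By (3.4) it vanishes at $b=d$, which forces $a=s(d)d$. Hence

$$\psi_\alpha(b,d)-\psi_{\alpha+1}(b,d)=s(d)(1-\langle b,d\rangle),\tag{3.5}$$

and $s(d)=1-\psi_{\alpha+1}(0,d)$ is continuous and nonnegative.

Next, write $\pi_{\alpha+1}\sigma b=(p_b,v_b)$ and put

$$D_b=Q_\alpha(p_b)-v_b,\qquad u_d=M_{\alpha+1}(Td).$$

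Each $D_b$ is compact and convex and contains $0$. Since $u_d$ is affine, there is a unique $w(d)\in\operatorname{span}D_0$ with

$$u_d(p_0,v_0+v)-u_d(p_0,v_0)=\langle w(d),v\rangle\qquad(v\in D_0).$$

Evaluation on a basis of $\operatorname{span}D_0$ chosen in $D_0$ shows that $w$ is continuous.

The same vector $w(d)$ serves for every $b$. Indeed, for $v\in D_b$, the midpoint of $(p_b,v_b+v)$ and $(p_{-b},v_{-b})$ is $(p_0,v_0+v/2)$. In particular, $v/2\in D_0$. Apply $u_d$ and subtract the corresponding identity for $v=0$. This gives

$$u_d(p_b,v_b+v)-u_d(p_b,v_b)=\langle w(d),v\rangle.$$

By Lemma 3.1 iii), maximizing over $v$ yields

$$\psi_\alpha(b,d)-\psi_{\alpha+1}(b,d)=\max_{v\in D_b}\langle w(d),v\rangle.\tag{3.6}$$

Now (3.5), (3.6) and Lemma 3.2 give $s=0$. Thus $\psi_{\alpha+1}\equiv1$. $\square$

## 4. The optimality conditions and the number of variables

Fix $N\in\{2,3,\dots,\infty\}$. We first show that a tower with ranks below $N$ can supply subgradients for all convex mappings of fewer than $N$ variables.

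**Lemma 4.1.** *Let $K_0\subset\mathbb R^I$ be compact and convex, with $\operatorname{card}I\le\mathfrak c$. There is a tower starting at $K_0$, with all ranks less than $N$, such that $A(K_\tau)$ has cardinality $\mathfrak c$ and has property $S(\mathbb R^m)$ for every integer $1\le m<N$.*

**Proof.** Let $B_m$ be the closed unit ball of $\mathbb R^m$. A *test mapping* over $K$ is a continuous convex mapping $g:B_m\to A(K)$ with $1\le m<N$ and $g(0)=0$. For $p\in K$, write $g_p(x)=g(x)(p)$, and set

$$K'=\{(p,v)\in K\times\mathbb R^m:\langle v,x\rangle\le g_p(x)\ \text{ for all }x\in B_m\}.\tag{4.1}$$

This set is closed and convex. It is compact because $|v|\le\max\|g\|$ on it. Its sections are the nonempty sets $\partial g_p(0)$. Since $g_p$ is affine in $p$, the scalar sum rule [8, Theorem 23.8] gives (3.1). Thus $K'$ is an extension of rank $m$. The formula $(Tx)(p,v)=\langle v,x\rangle$ defines a linear mapping into $A(K')$, and

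$$Tx\le g(x)\qquad(x\in B_m).\tag{4.2}$$

In a tower, all truncations are onto by Lemma 3.1 i). We may therefore regard $A(K_\alpha)$ as a closed ordered subspace of $A(K_\beta)$ for $\alpha\le\beta$. Inequality (4.2) persists at later stages.

Let $\tau_\xi$ be the ordinal product $\mathfrak c\cdot\xi$, and let $\tau=\tau_{\omega_1}$. At every stage up to $\tau$ there will be at most $\mathfrak c$ coordinates. By Proposition 2.1, each $A(K_\alpha)$ then has cardinality $\mathfrak c^{\aleph_0}=\mathfrak c$. A test mapping is determined by countably many values, so there are $\mathfrak c$ test mappings over $K_\alpha$.

Once $K_{\tau_\xi}$ is constructed, where $\xi<\omega_1$, enumerate its test mappings as $(g^\eta)_{\eta<\mathfrak c}$. Obtain $K_{\tau_\xi+\eta+1}$ from $K_{\tau_\xi+\eta}$ by applying (4.1) to $g^\eta$. Limit stages are prescribed by Definition 3.1.

Now let $m<N$, and let $g:\mathbb R^m\to A(K_\tau)\cup\{+\infty\}$ be convex, finite near $\bar x$ and continuous at $\bar x$. After translations and a dilation, we may assume that $\bar x=0$, $g(0)=0$ and $\|g\|\le1$ on $2B_m$. All the convex functions $g_p$ are then $2$-Lipschitz on $B_m$. Hence $g$ is Lipschitz on $B_m$, and $g(B_m)$ is separable.

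By Proposition 2.1, $g(B_m)$ lies in the closed span of $e$ and countably many coordinate functions. Every countable subset of $\tau$ is bounded by some $\tau_\xi$ with $\xi<\omega_1$. Thus $g|_{B_m}$ is a test mapping over some $K_{\tau_\xi}$, and the construction provides $T$ satisfying (4.2). By Remark 2.1, $T\in\partial^vg(0)$. $\square$

We also need convex approximations of the norm which have a prescribed gradient at $0$ and depend affinely on that gradient.

**Lemma 4.2.** *For $t>0$ and $b\in B$, the function*

$$\gamma_{t,b}(x)=\frac{|x|^2+t\langle b,x\rangle}{|x|+t}\qquad(x\in H)$$

*is convex and $1$-Lipschitz, has gradient $b$ at $0$, and satisfies $|x|-2t\le\gamma_{t,b}(x)\le|x|$.*

**Proof.** The last two assertions follow from

$$|x|-\gamma_{t,b}(x)=\frac{t\,(|x|-\langle b,x\rangle)}{|x|+t},\qquad \gamma_{t,b}(x)-\langle b,x\rangle=\frac{|x|\,(|x|-\langle b,x\rangle)}{|x|+t}.$$

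Since $\gamma_{t,b}$ is affine in $b$, it is enough to prove convexity for $|b|=1$. In that case

$$\gamma_{t,b}(x)+t=\min_{r\ge|x|+t}\ \frac12\Big(r+\frac{|x+tb|^2}{r}\Big).$$

Indeed, the expression increases in $r$ for $r\ge|x+tb|$, so the minimum is attained at $r=|x|+t$. The expression is jointly convex in $(x,r)$, and the set $\{(x,r):r\ge|x|+t\}$ is convex. Therefore $\gamma_{t,b}$ is convex. Finally,

$$\gamma_{t,b}(x+d)-\gamma_{t,b}(x)\le\lim_{R\to\infty}\frac{\gamma_{t,b}(x+Rd)-\gamma_{t,b}(x)}R=|d|.\qquad\square$$

In the main theorem, $\dim X<\infty$ means that $X$ is finite-dimensional, and $\dim X\ge\infty$ means that it is not.

**Theorem 4.3.** *For every $N\in\{2,3,\dots,\infty\}$ there is a Banach space $Y=A(K)$ of cardinality $\mathfrak c$, ordered by a closed normal cone with nonempty interior, such that the following hold for every Banach space $X$.*

*i) If $\dim X<N$, then $Y$ has property $S(X)$.*

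*ii) If $\dim X\ge N$, there is a $1$-Lipschitz convex mapping $G:X\to Y$ with $\partial^vG(x)=\emptyset$ for every $x\in X$.*

**Proof.** Let $H=\mathbb R^N$ if $N$ is finite, and $H=\ell_2$ otherwise. Let $K_0\subset\mathbb R^H$ be the set of all $1$-Lipschitz convex functions on $H$ that vanish at $0$. It is compact and convex. Take the tower of Lemma 4.1 and put $Y=A(K_\tau)$. This gives i).

We prove ii) first for $X=H$. For $q\in K_\tau$, the point $\pi_0q$ is a function on $H$, so we can define

$$G(x)(q)=(\pi_0q)(x).$$

The mapping $G:H\to Y$ is convex and $1$-Lipschitz. Suppose that $T\in\partial^vG(a)$ for some $a\in H$. Then $\|T\|\le1$.

Let $\rho:K_0\to K_\tau$ be an affine right inverse of $\pi_0$. For integers $i\ge1$, put

$$\sigma_i b=\rho\big(\gamma_{1/i,b}(\cdot-a)-\gamma_{1/i,b}(-a)\big)\qquad(b\in B).$$

By Lemma 4.2, $\sigma_i$ is a well-defined affine mapping from $B$ to $K_\tau$. Evaluating the subgradient inequality at $\sigma_ib$ gives

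$$(Td)(\sigma_ib)\le\gamma_{1/i,b}(d)\qquad(d\in H).$$

The function on the right vanishes at $0$ and has gradient $b$ there. Hence $(Td)(\sigma_ib)=\langle b,d\rangle$.

Fix a free ultrafilter on the positive integers, and let $\sigma b$ be the limit of $\sigma_ib$ along it in the compact set $K_\tau$. Then $\sigma$ is affine. It satisfies (3.3) because each $Td$ is continuous. By the bounds in Lemma 4.2,

$$\pi_0\sigma b=|\cdot-a|-|a|\qquad\text{for every }b\in B.$$

This contradicts Theorem 3.3. So $G$ is nowhere subdifferentiable.

Now let $X$ be any Banach space with $\dim X\ge N$. There is $J\in L(X,H)$ with dense range and $\|J\|\le1$. For finite $N$ this is clear. For $N=\infty$, take a biorthogonal sequence $(x_i,x_i^*)_{i\ge1}$ with $\|x_i^*\|=1$, and put $Jx=(2^{-i}x_i^*(x))_i$.

If $T\in\partial^v(G\circ J)(x)$, then $\|Td\|\le|Jd|$ for all $d$. Thus $T=T'\circ J$ for some $T'\in L(H,Y)$. By density, $T'\in\partial^vG(Jx)$, which is impossible. Hence $G\circ J$ has the required properties. $\square$

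The effect on the optimality conditions can be seen already with a linear objective.

**Corollary 4.4.** *Let $Y$ be as in Theorem 4.3, and let $\ell\in X^*$ have norm $3$. For a $1$-Lipschitz convex mapping $g:X\to Y$, put $f=g+\ell(\cdot)e$. The objective $f-g$ has no local weak minimal solution on $X$.*

*i) If $\dim X<N$, then for every such $g$, condition (2.2) fails at every point.*

*ii) If $\dim X\ge N$ and $g=G$, then (2.2) holds at every point.*

**Proof.** The objective $\ell(\cdot)e$ decreases strictly along every direction $d$ with $\ell(d)<0$. Assertion ii) follows from Theorem 4.3 ii).

For i), choose $T\in\partial^vg(\bar x)$ and suppose that $y^*$ is as in (2.2). Since $y^*$ is positive, we may normalize it so that $\|y^*\|=y^*(e)=1$. Then $y^*\circ T-\ell\in\partial(y^*\circ g)(\bar x)$. Both $y^*\circ T$ and $y^*\circ T-\ell$ have norm at most $1$, which contradicts $\|\ell\|=3$. $\square$

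**Remark 4.1.** When $g=G$, the constrained condition (2.1) holds vacuously at every point, whatever $f$, $h$ and $k$ are. When $Z=Y$ and $k=G$, the sufficient condition of [6, Theorem 4.3] applies at no point.

**Remark 4.2.** For any cone, $S(\mathbb R^{m+1})$ implies $S(\mathbb R^m)$, as one sees by adding a dummy variable. So the integers $m\ge1$ for which $S(\mathbb R^m)$ holds form an initial segment. Theorem 4.3 realizes every nonempty initial segment, and $C[0,1]$ realizes the empty one.

## 5. An explicit cone in $\ell_\infty$

The preceding construction is transfinite, and it excludes only exact subgradients. For $N=2$, a different argument removes both limitations.

For $j\in\mathbb Z_6$, let $u_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, so that $u_{j-1}+u_{j+1}=u_j$. Let $(\delta_j)$ be the standard basis of $\mathbb R^6$, and set

$$W=\Big\{w\in\mathbb R^6:\sum_jw_ju_j=0\Big\},\qquad r_j=\delta_{j-1}+\delta_{j+1}-\delta_j\in W.$$

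A vector orthogonal to all the $r_j$ is determined by two consecutive coordinates. Hence the $r_j$ span the four-dimensional space $W$. Their sum is $\mathbf 1=(1,\dots,1)$. Consequently

$$C=\Big\{\Big(x,\sum_jt_jr_j\Big): 0\le t_j\le x_j\text{ for all }j\Big\}\subset\mathbb R^6\times W$$

is a pointed polyhedral cone with interior point $(\mathbf 1,\frac12\mathbf 1)$.

Let $\Lambda:(\ell_\infty)^6\to\mathbb R^6$ take the limit of each of the six sequences along a fixed free ultrafilter. Define

$$Y=(\ell_\infty)^6\times W,\qquad Y^+=\{(\xi,w):\xi\ge0,\ (\Lambda\xi,w)\in C\}.$$

The space $Y$ is isomorphic to $\ell_\infty$. The cone is closed, and $e=(\mathbf 1,\frac12\mathbf 1)$ is an interior point, where the first component now consists of constant sequences. The cone is normal, because on $Y^+$ the quantity $\|\xi\|_\infty$ is monotone and bounds $|w|$ up to a constant. We use the equivalent norm $\|y\|=\inf\{t>0:-te\le y\le te\}$.

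**Lemma 5.1.** *This space has property $S(\mathbb R)$.*

**Proof.** Let $g=(\xi,w)$ be convex and finite near $0$, with $g(0)=0$. The mapping $(\Lambda\xi,w)$ is $C$-convex. Since $C$ is closed, pointed and finite-dimensional, this mapping has one-sided derivatives $(x^\pm,w^\pm)$ at $0$, and $(x^-,w^-)\le_C(x^+,w^+)$. Thus

$$w^+-w^-=\sum_jt_jr_j,\qquad 0\le t_j\le x_j^+-x_j^-.$$

Let $\eta$ be the coordinatewise right derivative of $\xi$ at $0$. For small $t>0$ we have $-\xi(-t)/t\le\eta\le\xi(t)/t$. Hence $\eta\in(\ell_\infty)^6$ and $x^-\le\Lambda\eta\le x^+$.

Choose $\lambda_j\in[0,1]$ with $(\Lambda\eta)_j=x_j^-+\lambda_j(x_j^+-x_j^-)$, and put $v=w^-+\sum_j\lambda_jt_jr_j$. Then

$$(x^-,w^-)\le_C(\Lambda\eta,v)\le_C(x^+,w^+).$$

It follows that $-g(-t)/t\le(\eta,v)\le g(t)/t$ in $Y$ for small $t>0$. Therefore $t\mapsto t(\eta,v)$ belongs to $\partial^vg(0)$. $\square$

**Theorem 5.2.** *For the same space $Y$, there is a Lipschitz convex mapping $g:\mathbb R^2\to Y$ with $g(0)=0$ and the following property. If $T:\mathbb R^2\to Y$ is linear, $\varepsilon\ge0$ and*

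$$Td\le g(d)+\varepsilon|d|e\qquad\text{for all $d$ near }0,\tag{5.1}$$

*then $\varepsilon\ge1/15$.*

**Proof.** The orthogonal projection $\Pi$ of $\mathbb R^6$ onto $W$ is given by

$$(\Pi w)_j=w_j-\tfrac13\Big\langle u_j,\sum_iw_iu_i\Big\rangle.$$

Let $\nu:\mathbb R^2\to\mathbb R$ and $\theta:\mathbb R^2\to W$ be linear on each of the six sectors between consecutive $u_j$, with

$$\nu(u_j)=1,\qquad\theta(u_j)=\Pi\delta_{j-1}.$$

Then $\nu\ge|\cdot|$, and the $j$-th coordinate of $\theta(u_j)$ is $-1/6$.

A real function $\varphi$ that is linear on these sectors is convex if $\varphi(u_{j-1})+\varphi(u_{j+1})\ge\varphi(u_j)$ for all $j$. Indeed, these inequalities express convexity across the six rays. For $F=(\nu\mathbf 1,\theta)$ we have

$$F(u_{j-1})+F(u_{j+1})-F(u_j)=(\mathbf 1,r_{j-1})\in C.$$

Composing with the functionals that are positive on $C$ shows that $F$ is $C$-convex.

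Define $g=(\xi,\theta)$, where

$$\xi_{j,i}(d)=\max\{\langle u_j,d\rangle,\ \nu(d)-1/i\}\qquad(j\in\mathbb Z_6,\ i\ge1).$$

These functions are convex and uniformly Lipschitz, they vanish at $0$, and $\Lambda\xi=\nu\mathbf 1$. Hence $g$ is Lipschitz and $Y^+$-convex.

Suppose that $T=(U,V)$ satisfies (5.1). By Remark 2.1, it satisfies the inequality for all $d$. Each $\xi_{j,i}$ equals $\langle u_j,\cdot\rangle$ near $0$. Taking $d=-tu_j$ with $t>0$ small therefore gives $(Uu_j)_{j,i}\ge1-\varepsilon$ for every $i$. Thus

$$(\Lambda Uu_j)_j\ge1-\varepsilon.\tag{5.2}$$

The functional $\mu_j(\xi,w)=(\Lambda\xi)_j+w_j$ is positive, since on $C$ we have $x_j+w_j=x_j-t_j+t_{j-1}+t_{j+1}\ge0$. Applying it to (5.1) with $d=u_j$ gives

$$(\Lambda Uu_j)_j+(Vu_j)_j\le\tfrac56+\tfrac32\varepsilon.$$

By (5.2), $(Vu_j)_j\le-\frac16+\frac52\varepsilon$ for every $j$.

On the other hand, $\sum_j(Vu_j)_j$ is the trace of the linear mapping $d\mapsto\sum_j(Vd)_ju_j$ on $\mathbb R^2$. This mapping is zero because $V$ takes values in $W$. Hence $0\le-1+15\varepsilon$. $\square$

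**Corollary 5.3.** *Let $\widetilde Y$ be the space of bounded families $(y_a)_{a\in\mathbb R^2}$ in $Y$, with the supremum norm and the coordinatewise order. Then $\widetilde Y$ has property $S(\mathbb R)$. Nevertheless, every difference $f_0-g_0$ of Lipschitz convex mappings from $\mathbb R^2$ to $\widetilde Y$ has another such decomposition for which (2.1) and (2.2) hold at every point.*

**Proof.** On the line, choose a subgradient in each coordinate by Lemma 5.1. The resulting family lies between two difference quotients, so it is bounded. This proves $S(\mathbb R)$.

With $g$ as in Theorem 5.2, the mapping $G(x)=(g(x-a)-g(-a))_{a\in\mathbb R^2}$ is Lipschitz and convex. Let $L$ be a Lipschitz constant of $g_0$, and take $c>15L$. If $T\in\partial^v(g_0+cG)(x)$, then the coordinate $a=x$ of $T/c$ satisfies (5.1) with $\varepsilon=L/c<1/15$, which is impossible. So $g_0+cG$ is nowhere subdifferentiable, and $(f_0+cG)-(g_0+cG)$ is the required decomposition. $\square$

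**Remark 5.1.** The proof of Theorem 3.3 uses the exact equality (3.3). We do not know whether the stable failure in Theorem 5.2 can also be arranged between dimensions $n$ and $n+1$ for $n\ge2$.
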